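# Critical angles selected by alternating projections: universality and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract** Alternating projections between two closed convex cones select a critical angle of the pair. We show that this selection cannot be predicted in general. Let $C$ be any nonpolyhedral semialgebraic proper cone. Between two suitably placed isometric copies of a Cartesian power of $C$, the unrelaxed method, run in exact arithmetic, follows any prescribed recurrence $w\mapsto(Gw+b)_+$ forever, with geometrically decreasing one-step errors. For one fixed pair of products of three-dimensional Lorentz cones, with rational data, it is undecidable whether a given rational starting point leads to the minimal angle. For another fixed pair, linear convergence is undecidable. If the pair is part of the input, the first question remains undecidable for a random starting point. The results on fixed pairs also hold for two isometric copies of a semidefinite cone.

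**Keywords** Critical angle · Minimal angle · Convex cone · Alternating projections · Rate of convergence · Undecidability

**Mathematics Subject Classification** 52A40 · 90C25 · 90C26 · 65K05 · 03D35

## 1 Introduction

Let $P$ and $Q$ be nonzero closed convex cones in a Euclidean space $\mathbb X$. Seeger and Sossa (2016) developed a theory of the set $\Gamma(P,Q)$ of critical angles, the stationary values of the angle maximization problem. Replacing $Q$ by $-Q$ turns maximization into minimization, which is the more convenient format here. We write $\Psi(P,Q)$ for the minimal angle, and we call $\theta\in[0,\pi/2[$ *critical* if there are unit vectors $u\in P$ and $v\in Q$ such that

$$\Pi_Q(u)=(\cos\theta)\,v,\qquad \Pi_P(v)=(\cos\theta)\,u. \tag{1}$$

By Moreau's decomposition, this means that $\pi-\theta\in\Gamma(P,-Q)$. An acute minimal angle is critical.

The natural local method for this nonconvex problem optimizes over $u$ and $v$ in turn, see Tenenhaus (1988) and Barbarino et al. (2025). Up to normalization, it is von Neumann's method of alternating projections.

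**Definition 1.1** The *orbit* of $x\in\mathbb X$ is the sequence $x_0=\Pi_P(x)$, $x_1=\Pi_Q(x_0)$, $x_2=\Pi_P(x_1),\dots$ If $x_1\neq0$, the *angle selected by* $x$ is

$$\theta(x):=\arccos\lim_{k\to\infty}\|x_{k+1}\|/\|x_k\|.$$

The definition rests on the following folklore fact.

**Proposition 1.2** *If $x_1\ne0$, then the ratios $\|x_{k+1}\|/\|x_k\|$ are nondecreasing and $\theta(x)$ is critical.*

*Proof* The vector $x_{k+2}-x_{k+1}$ lies in the dual of the cone containing $x_k$ and $x_{k+2}$. Hence

$$\|x_{k+1}\|^2=\langle x_k,x_{k+1}\rangle\le\langle x_k,x_{k+2}\rangle\le\|x_k\|\,\|x_{k+2}\|.$$

So the ratios increase to a limit in $]0,1]$, and the angle between $x_k$ and $x_{k+2}$ tends to $0$. Every cluster point of the normalized pairs $(x_{2k},x_{2k+1})$ satisfies (1). □

Which critical angle is selected? For two subspaces, a singular value decomposition gives the answer. For semialgebraic cones with rational data, quantifier elimination computes $\Psi(P,Q)$, and one might expect a descent method on such sets to be predictable as well. We prove that it is not.

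**Definition 1.3** A closed convex cone $C$ is *proper* if it is pointed and has nonempty interior. A proper cone is *curved* if its boundary is a $C^\infty$ hypersurface near some point where the second fundamental form is nonzero. A *$C$-pair* is a pair $(U(C^N),V(C^N))$, where $C^N$ is a Cartesian power and $U,V$ are linear isometries into $\mathbb X$.

The basic curved cone is the Lorentz cone $L=\{(t,x,y):t\ge\sqrt{x^2+y^2}\}$. Every nonpolyhedral semialgebraic proper cone is curved (Lemma 2.3). In questions of decidability, a point is *rational* if it has rational coordinates in a basis fixed with the pair. For $C=L$ we always use the canonical basis and rational matrices $U,V$.

**Theorem 1.4** *Let $C$ be curved and let $\varepsilon\in\,]0,1/10]$ be rational. There is a $C$-pair with $P\cap Q=\{0\}$ and $\cos\Psi(P,Q)\ge1-\varepsilon$ for which no algorithm distinguishes the rational points $x$ with $\theta(x)=\Psi(P,Q)$ from those with $\cos\theta(x)\le\varepsilon$.*

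Much is known in the positive direction. Regularity conditions give linear rates (Bauschke and Borwein 1993; Lewis et al. 2009). Borwein et al. (2014) bound the rate for sets defined by convex polynomials, and Ochiai et al. (2021) find exact rates for certain tangential intersections. The closest negative results known to us change either the data or the method. The counterexamples of Bolte and Pauwels (2022) use smooth convex functions that are not semialgebraic. Fält and Giselsson (2021) exhibit an orbit that alternates between two faces forever, but they use relaxed projections. We know of no undecidability result for the unrelaxed method on two convex sets.

Piecewise affine maps are known to simulate machines (Koiran et al. 1994; Siegelmann and Sontag 1995), and Blondel et al. (2001) used such simulations to prove that stability questions are undecidable. The obstacle here is that the interaction between two cones is symmetric. Šíma et al. (2000) overcome symmetry in analog neural networks by means of an external oscillator. We borrow from this literature the idea of silencing units by inhibition, but we have no external oscillator. The new ingredient is Proposition 3.2, in which curvature produces arbitrary nonsymmetric couplings.

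All statements concern exact arithmetic, since the signals carrying the computation decrease faster than any geometric sequence. We make no claim when one of the cones is polyhedral. The paper is organized as follows.

- Section 2 realizes a projected power iteration by a pair of cones.
- Section 3 obtains nonsymmetric couplings from curvature.
- Section 4 proves the simulation theorem and shows that an orbit can visit a face according to any binary pattern.
- Section 5 proves Theorem 1.4.
- Section 6 treats random starting points, for $L$-pairs of unrestricted dimension.
- Section 7 proves that linear convergence is undecidable for a fixed pair.

### 1.1 A motivating example

**Example 1.5** The following informal computation is not used in the proofs. Minimize

$$\tfrac12\big(s^2+t^2+\|y\|^2+\|z\|^2\big)-\lambda st-t\langle y,Wz\rangle-s\langle z,Wy\rangle$$

near the origin, alternately in $(s,y)$ and $(t,z)$, where $0<\lambda<1$. The function is symmetric in the two blocks. If $z$ is much smaller than $t$, one update gives

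$$s\approx\lambda t,\qquad y=(tW+sW^T)z\approx t\,(W+\lambda W^T)z.$$

Every square matrix has the form $W+\lambda W^T$. Thus the scalar variables converge monotonically, while the direction of the vector variables undergoes an arbitrary linear map.

## 2 Pairs of cones and projected power iterations

We write $z_+$ for the componentwise positive part and $\mathbf 1$ for the vector of ones. A proper cone $C$ and its dual $C^*$ share a unit vector $\mathbf c$, and $\Pi_C(t\mathbf c)=t_+\mathbf c$. For $L$ we take $\mathbf c=(1,0,0)$. Identifying $\mathbb R$ with $\mathbb R\mathbf c$, we regard $K=C^i\times\mathbb R_+^j$ as a subcone of $C^N$, where $N=i+j$. The projections onto $K$ and $C^N$ agree on $\operatorname{span}K$.

**Lemma 2.1** *Let $S$ be self-adjoint on $\operatorname{span}K$, with $\|S\|\le1$, and extend it by zero. There is a $C$-pair whose orbits are $x_k=UX_k$ for even $k$ and $x_k=VX_k$ for odd $k$, where*

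$$X_0=\Pi_{C^N}(U^Tx),\qquad X_{k+1}=\Pi_K(SX_k). \tag{2}$$

*An acute angle $\theta$ is critical exactly when there are unit vectors $X,X'\in K$ with*

$$\Pi_K(SX)=(\cos\theta)X',\qquad \Pi_K(SX')=(\cos\theta)X. \tag{3}$$

*If $-1$ is not an eigenvalue of $S$, then $P\cap Q=U(K\cap\operatorname{Ker}(I-S))$, and $U=V$ on this kernel. If $C=L$ and $S$ is rational, then $U,V$ can be taken rational.*

*Proof* We use the dilation of Barbarino et al. (2025, Lemma 1). Write $I-S^2=R^TR$ and put $UX=(X,0)$, $VX=(SX,RX)$. These are isometries with $V^TU=S$. Formulas (2) and (3) follow from $\Pi_P=U\Pi_{C^N}U^T$ and its analogue for $Q$.

If $UX=VX'$, then $X=SX'$ and $X'=SX$. When $-1$ is not an eigenvalue, this forces $X=X'=SX$. Conversely, $SX=X$ implies $RX=0$.

Finally, a rational positive semidefinite matrix has a rational factor $R$, by completion of squares and the four-square theorem. □

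*Remark 2.2* The cone $L$ is isometric to the semidefinite cone $\mathcal P_2$. Projection onto $\mathcal P_{2N}$ preserves block-diagonal form, so Lemma 2.1 holds with $\mathcal P_{2N}$ in place of $L^N$. Consequently, Theorems 1.4, 4.2 and 7.1 and Corollary 4.3 also hold for two isometric copies of one semidefinite cone.

**Lemma 2.3** *A nonpolyhedral semialgebraic proper cone is curved.*

*Proof* By semialgebraic stratification (Bochnak et al. 1998, Chapter 9), a dense open part of the boundary is a finite union of connected analytic hypersurfaces. If all of them are flat, the boundary lies in finitely many hyperplanes. The cone is then a convex finite union of polyhedra, hence polyhedral. □

## 3 Curvature and nonsymmetric couplings

From now on $C$ is curved.

**Lemma 3.1** *There are linearly independent vectors $\mathbf v,\mathbf f,\mathbf n$ and a smooth function $R$ such that, near $(0,0)$,*

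$$\varphi(y,\gamma):=\tfrac12\|\Pi_C(\mathbf v+y\mathbf f+\gamma\mathbf n)\|^2=\frac14\Big(1+\frac{y^2}{1-\gamma}\Big)+y^3R(y,\gamma). \tag{4}$$

*For $C=L$ one can take $\mathbf v=(0,1,0)$, $\mathbf f=(0,0,1)$, $\mathbf n=(1,-1,0)$.*

*Proof* Let $\mathbf e$ be a unit boundary point as in Definition 1.3. Let $\mathbf n_0$ be the inward unit normal there, and $\mathbf f_0$ a unit principal direction with curvature $\kappa>0$. These three vectors are orthogonal, because $\mathbf e$ is a tangent direction of zero curvature.

The map $\Pi_C$ is smooth near $\mathbf e-\mathbf n_0$. At $\mathbf e-t\mathbf n_0$ its value is $\mathbf e$, and its derivative along $\mathbf f_0$ is $\mathbf f_0/(1+t\kappa)$. Since $\Pi_C$ is the gradient of $\frac12\|\Pi_C\|^2$,

$$\tfrac12\|\Pi_C(\mathbf e-t\mathbf n_0+y\mathbf f_0)\|^2=\frac12+\frac{y^2}{2(1+t\kappa)}+O(y^3).$$

Taylor's formula gives (4) with

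$$\mathbf v=\frac{\mathbf e-\mathbf n_0}{\sqrt2},\qquad \mathbf f=\sqrt{\frac{1+\kappa}2}\,\mathbf f_0,\qquad \mathbf n=\frac{1+\kappa}{\kappa\sqrt2}\,\mathbf n_0 .$$

For $L$ and the stated vectors, $\varphi=\frac14\big(\gamma+\sqrt{(1-\gamma)^2+y^2}\big)^2$, which has the form (4). □

Let $A$ be any matrix of order $m$, and let $E:\mathbb R^m\to\mathbb R^\ell$ extract the first $\ell$ coordinates. Our aim is to imitate the positively homogeneous map

$$H(\xi,\zeta):=(A\xi+E^T\zeta_+,\ E\xi),\qquad(\xi,\zeta)\in\mathbb R^m\times\mathbb R^\ell .$$

Fix $q\in\,]0,1/2]$ and put $\Lambda=2\|A\|+2$. Choose a rational $\nu>0$ with $\lambda:=\nu^2\le q/(2\Lambda)$. The matrix $W=(A-\lambda A^T)/(1-\lambda^2)$ satisfies

$$W+\lambda W^T=A,\qquad(1+\lambda)\|W\|\le2\|A\|. \tag{5}$$

Let $K_1=C^{2m}\times\mathbb R^\ell_+$. A vector $X$ in its span has *blocks* $X_i^+,X_i^-$ ($1\le i\le m$) and a *ray part* $z\in\mathbb R^\ell$. Define linear functions of $X$ by

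$$\bar v=\frac1m\sum_i\langle\mathbf v,X_i^++X_i^-\rangle,\qquad \bar f=\frac1m\sum_i\langle\mathbf f,X_i^++X_i^-\rangle,$$

$$F_i=\langle\mathbf f,X_i^+-X_i^-\rangle,\qquad D_i=\langle\mathbf n,X_i^+-X_i^-\rangle .$$

With primes denoting the same functions of $X'$, define a self-adjoint operator $S_1$ by

$$\langle S_1X,X'\rangle=m(\bar v\bar v'+\lambda\bar f\bar f')+\langle F',WD\rangle+\langle F,WD'\rangle+\nu^{-1}\big(\langle z',ED\rangle+\langle z,ED'\rangle\big).$$

Thus $S_1X$ has ray part $\nu^{-1}ED$ and blocks

$$\bar v\,\mathbf v+\lambda\bar f\,\mathbf f\pm\big[(WD)_i\,\mathbf f+(W^TF+\nu^{-1}E^Tz)_i\,\mathbf n\big]. \tag{6}$$

For $a,s>0$, $\beta,\gamma\in\mathbb R^m$ and $\zeta\in\mathbb R^\ell$, let $Y=[a,s,\beta,\gamma,\zeta]$ be the vector with ray part $a\zeta/\nu$ and blocks

$$a\big(\mathbf v+s\mathbf f\pm(\beta_i\mathbf f+\gamma_i\mathbf n)\big).$$

These vectors form an open subset of a subspace $\mathbb Y$, which contains the range of $S_1$. Put

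$$\xi=\beta+s\gamma,\qquad \mu=\|\beta\|+s\|\gamma\|+\|\zeta\|.$$

Call $Y$ *admissible* if $s<s_*$ and $\mu<s^2$, where $s_*$ is the constant in the next statement.

**Proposition 3.2** *There are $s_*\in\,]0,1/4]$ and $B>0$ with the following property. If $Y$ is admissible, then so is $\tilde Y=S_1\Pi_{K_1}(Y)$, and*

$$|\tilde a/a-1|\le Bs^2,\qquad \lambda s/2\le\tilde s\le2\lambda s,\qquad\tilde\mu\le\Lambda s\mu,$$

$$\|(\tilde\xi,\tilde\zeta)-sH(\xi,\zeta)\|\le Bs^2\mu .$$

*Proof* By homogeneity, assume $a=1$. The implied constants below do not depend on $Y$.

Let $Z=\Pi_C(\mathbf v+y\mathbf f+\gamma\mathbf n)$ for scalars $y,\gamma$, and put $\sigma=y/(1-\gamma)$. Differentiating (4) gives

$$\langle\mathbf f,Z\rangle=\varphi_y=\tfrac12\sigma+y^2R_1,\qquad\langle\mathbf n,Z\rangle=\varphi_\gamma=\tfrac14\sigma^2+y^3R_2,$$

with $R_1,R_2$ smooth. Euler's identity gives $\langle\mathbf v,Z\rangle=2\varphi-y\varphi_y-\gamma\varphi_\gamma=\frac12+O(y^2)$.

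Apply these formulas at the two points $(s\pm\beta_i,\pm\gamma_i)$. Since $|\beta_i|\le\mu<s^2$ and $|\gamma_i|\le\mu/s<s$, the corresponding values of $\sigma$ are

$$\sigma_i^\pm=s\pm\frac{\xi_i}{1\mp\gamma_i}=s\pm\xi_i+O(s\mu). \tag{7}$$

The two values of $y^2R_1$ differ by $O(s|\beta_i|+s^2|\gamma_i|)=O(s\mu)$. Those of $y^3R_2$ differ by $O(s^2\mu)$. Hence $X=\Pi_{K_1}(Y)$ satisfies

$$\bar v=1+O(s^2),\quad\bar f=s+O(s^2),\quad F=\xi+O(s\mu),\quad D=s\xi+O(s^2\mu),\quad z=\zeta_+/\nu .$$

By (6), we get $\tilde a=1+O(s^2)$ and $\tilde s=\lambda s+O(s^2)$. Up to errors $O(s^2\mu)$, we also get

$$\tilde\beta=sW\xi,\qquad\tilde s\tilde\gamma=s(\lambda W^T\xi+E^T\zeta_+),\qquad\tilde\zeta=sE\xi .$$

The stated estimates follow for small $s_*$ from (5) and $\|\xi\|+\|\zeta\|\le\mu$. If moreover $\Lambda s_*\le\lambda^2/4$, then $\tilde\mu<\Lambda s^3\le\tilde s^2$, so $\tilde Y$ is admissible. □

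An *$(\eta,q)$-orbit* of $H$ is a sequence with $\|u_{k+1}-H(u_k)\|\le\eta q^k$ for all $k\ge0$.

**Corollary 3.3** *Given $u_0\in\mathbb R^m\times\mathbb R^\ell$ and $\eta>0$, there is an admissible $Y_0$ with the following property. Let*

$$X_k=\Pi_{K_1}(Y_k),\qquad Y_{k+1}=S_1X_k. \tag{8}$$

*Then suitable positive multiples of $(\xi_k,\zeta_k)$ form an $(\eta,q)$-orbit of $H$ starting at $u_0$, and $\|X_{k+1}\|/\|X_k\|\to1$. Both conclusions persist if $Y_3$ is replaced by any sufficiently close point of $\mathbb Y$ and the iteration continues from there.*

*Proof* Write $u_0=(\xi,\zeta)$ and take $Y_0=[1,s_0,\omega_0\xi,0,\omega_0\zeta]$. First choose a rational $s_0\in\,]0,s_*[$ with $Bs_0(\|\xi\|+\|\zeta\|)\le\eta/2$. Then choose a rational $\omega_0>0$ making $Y_0$ admissible.

Put $\omega_{k+1}=s_k\omega_k$ and $u_k=(\xi_k,\zeta_k)/\omega_k$. By Proposition 3.2,

$$\|u_{k+1}-H(u_k)\|\le\eta_k:=Bs_k\mu_k/\omega_k,\qquad\eta_{k+1}\le2\lambda\Lambda\eta_k\le q\eta_k .$$

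Thus $\eta_k\le\eta q^k/2$. Since $u_3$ and $\eta_3$ depend continuously on $Y_3$, the spare factor $2$ absorbs a small change of $Y_3$.

Finally, $a_{k+1}/a_k\to1$ and $Y_k/a_k\to(\mathbf v,\dots,\mathbf v,0)$. This limit has a nonzero projection, so $\|X_{k+1}\|/\|X_k\|\to1$. □

## 4 Universality of alternating projections

In the map $H$, each rectified coordinate feeds back into its own input. The next lemma removes this feedback by silencing these coordinates during two steps out of three.

**Lemma 4.1** *Let $G\in\mathbb R^{d\times d}$, $b\in\mathbb R^d$ and $\varepsilon\in\,]0,1/2]$. With $\ell=d+1$ and $m=2d+4$, there are $A$ and $q$ with the following property. For all $w_0\in\mathbb R^d_+$ and $\delta\in\,]0,1]$, there are $u_0$ and $\eta>0$ such that every $(\eta,q)$-orbit $(\xi_k,\zeta_k)$ of $H$ starting at $u_0$ satisfies:*

(a) *$\zeta_0=(1,w_0)$, and all coordinates of $\zeta_k$ are negative when $3$ does not divide $k$;*

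(b) *$(\zeta_{3j})_+$ is a positive multiple of a vector $(1,w_j)$, and*

$$w_{j+1}=(Gw_j+b+e_j)_+,\qquad\|e_j\|\le\delta\varepsilon^j . \tag{9}$$

*Proof* Put

$$\hat G=\begin{bmatrix}1&0\\ b&G\end{bmatrix},\qquad M=1+\max_{i,j}|\hat G_{ij}|,$$

and choose a rational $q$ with $0<q\le\varepsilon/(\|\hat G\|+1)$. Write $\xi=(p,r,t',t'')\in\mathbb R^\ell\times\mathbb R^\ell\times\mathbb R\times\mathbb R$ and define

$$A\xi=\big(g,\ g,\ \langle\mathbf 1,p-r\rangle,\ t'\big),\qquad g=\hat G(p-r)-M(t'+t'')\mathbf 1 .$$

Set $z_k=(\zeta_k)_+$ and $t_k=\langle\mathbf 1,z_k\rangle$. Start from $\zeta_0=(1,w_0)$ and $\xi_0=(-\mathbf 1,-\mathbf 1,0,t_0)$. Use the conventions $z_{-1}=0$, $t_{-1}=t_{-2}=0$ and $t_{-3}=t_0$. Implied constants depend only on $\hat G$ and $q$.

Up to errors $O(\eta q^k)$, the definition of $H$ gives

$$p_k-r_k=z_{k-1},\qquad t'_k=t_{k-2},\qquad t''_k=t_{k-3},\qquad\zeta_{k+1}=p_k .$$

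Hence $\zeta_1=-\mathbf 1+O(\eta)$ and, for $k\ge2$,

$$\zeta_k=z_{k-2}+\hat Gz_{k-3}-M(t_{k-4}+t_{k-5})\mathbf 1+O(\eta q^k). \tag{10}$$

For small $\eta$, we prove (a) by induction, together with the assertion that the first coordinate $\rho_j$ of $z_{3j}$ is at least $1/2$.

- If $k=3j+3$, then (10) reads $\zeta_k=\hat Gz_{3j}+O(\eta q^k)$. The first coordinate changes by $O(\eta q^k)$, so it stays within $O(\eta)$ of $1$.
- If $k\equiv1\pmod 3$ and $k\ge4$, then $\zeta_k=-Mt_{k-4}\mathbf 1+O(\eta)$, and $t_{k-4}\ge1/2$.
- If $k\equiv2\pmod3$, each coordinate of $z_{k-2}$ is at most $(M-1)t_{k-5}+O(\eta)$. So each coordinate of $\zeta_k$ is at most $-1/2+O(\eta)$.

This completes the induction. The first case also gives $\|z_{3j}\|\le(\|\hat G\|+1)^j\|z_0\|$. Dividing its equation by $\rho_{j+1}$ yields the recurrence in (9), with

$$e_j=O\big(\eta q^{3j}\|z_{3j}\|\big)=O\big(\eta\varepsilon^j\|z_0\|\big).$$

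It suffices to take for $\eta$ a small constant multiple of $\delta/t_0$. □

**Theorem 4.2** *Let $C$ be curved, $G\in\mathbb R^{d\times d}$, $b\in\mathbb R^d$ and $\varepsilon\in\,]0,1/2]$. There are a $C$-pair with $N=5d+9$ and orthonormal systems $\mathbf p_0,\dots,\mathbf p_d\in P^*$ and $\mathbf q_0,\dots,\mathbf q_d\in Q^*$ with the following property. For all $w_0\in\mathbb R_+^d$ and $\delta\in\,]0,1]$, there is an orbit for which the vectors*

$$w_j=\Big(\frac{\langle\mathbf p_i,x_{3j}\rangle}{\langle\mathbf p_0,x_{3j}\rangle}\Big)_{i=1}^d\quad(j\text{ even}),\qquad w_j=\Big(\frac{\langle\mathbf q_i,x_{3j}\rangle}{\langle\mathbf q_0,x_{3j}\rangle}\Big)_{i=1}^d\quad(j\text{ odd})$$

*start at $w_0$ and satisfy (9) for every $j\ge0$.*

*Proof* Combine Lemma 4.1 with Corollary 3.3. Apply Lemma 2.1 to $S=cS_1$, with $c>0$ small, and start at $UY_0$. The factor $c$ multiplies $X_k$ by $c^k$ and leaves ratios of coordinates unchanged. The vectors $\mathbf p_i,\mathbf q_i$ are the images under $U,V$ of the coordinate vectors of the ray part. Finally, $2m+\ell=5d+9$. □

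In particular, convexity and semialgebraicity do not force an orbit to settle on a face.

**Corollary 4.3** *For every curved $C$, there are a $C$-pair with $N=19$ and a face $\mathcal F$ of $P$ with the following property. Every set of positive integers equals $\{j\ge1:x_{6j}\in\mathcal F\}$ for some orbit.*

*Proof* Take $d=2$, $\delta=1/100$ and $Gw+b=(4v-2,\,2-4v)$, where $v$ is the sum of the coordinates of $w$. Start from $w_0=(t,0)$, with $t\in[0,1]$. The same $s_0,\omega_0$ serve for all $t$, so each $v_j$ is continuous in $t$.

Let $I_0=[0.2,0.47]$ and $I_1=[0.53,0.8]$. The first coordinate of $w_{j+1}$ vanishes if $v_j\in I_0$ and is positive if $v_j\in I_1$. If $v_j$ maps a compact interval onto $I_0$ or $I_1$, then its image under $v_{j+1}$ contains $[0.13,1.19]$. Some compact subinterval is therefore mapped by $v_{j+1}$ onto whichever of $I_0,I_1$ we cho'se.

By nested intervals, every itinerary occurs. Take $\mathcal F=P\cap\mathbf p_1^\perp$. □

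## 5 Undecidability of the selected angle

A *two-counter machine* has states $0,1,\dots,i_{\max}$ and two nonnegative integer counters. The next state and the increments of the counters depend only on the current state and on which counters vanish. The state $0$ is absorbing, and reaching it is called halting. There is a fixed machine for which it is undecidable whether a given initial configuration halts (Minsky 1967, Chapter 14). We fix this machine.

**Lemma 5.1** *There are $K_1,S_1$ as in Sect. 3 and a coordinate $h(X)=\langle\mathbf h,X\rangle$ of the ray part with the following property. From an initial configuration one can compute an admissible $Y_0$, with rational parameters, such that in (8)*

$$h(X_k)>0\text{ for some }k\iff\text{the machine halts}. \tag{11}$$

*Moreover, $h(Y_0)=0$, $h(Y_1)<0$ and $h(Y_2)<0$. The equivalence (11) persists under small changes of $Y_3$ within $\mathbb Y$.*

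*Proof* Regard a configuration as a point $y=(i,c_1,c_2)\in\mathbb R^3_+$. Consider the finitely many boxes

$$[i-\tfrac14,i+\tfrac14]\times I_1\times I_2,\qquad I_1,I_2\in\big\{\,]-\infty,\tfrac14],\ [\tfrac34,\infty[\,\big\}.$$

The $\ell_1$-distance $\Delta$ to a box is a sum of positive parts of affine functions. The function $(1-2\Delta)_+$ equals $1$ on that box and $0$ on the others.

Linear combinations of these functions express the next state and the increments. Hence one step of the machine extends to a map $\Phi=\Phi_3\circ\Phi_2\circ\Phi_1$ on $\mathbb R^3_+$, where each $\Phi_i$ is the positive part of a rational affine map. On each box, $\Phi$ sets the state to a constant, translates the counters, and takes positive parts. It is therefore nonexpansive there for the maximum norm.

Apply Lemma 4.1, with $\varepsilon=1/2$, to the recurrence

$$(y,y',y'',h)\mapsto\big(\Phi_3(y''),\ \Phi_1(y),\ \Phi_2(y'),\ (\tfrac12-i)_+\big),$$

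started at $(y_0,\Phi_1(y_0),\Phi_2(\Phi_1(y_0)),0)$. By (9),

$$y_1=\Phi(y_0)+O(\delta),\qquad y_2=\Phi(y_0)+O(\delta),\qquad y_{j+3}=\Phi(y_j)+O(\delta2^{-j}).$$

The errors are summable and are not amplified. For a small $\delta<1/4$ independent of $y_0$, each $y_j$ is thus within $1/4$ of the configuration reached after $\lceil j/3\rceil$ steps. So $h_{j+1}$ is positive exactly when that configuration has state $0$. Lemma 4.1(a) and Corollary 3.3 give all the assertions. □

The next lemma identifies the angle selected after halting.

**Lemma 5.2** *Let $J$ be the orthogonal projector onto one scalar coordinate $\alpha$ of $K=\mathbb R_+\times K'$. Let $S=(1-\varepsilon)J+T$, where $T$ is self-adjoint, $JTJ=0$ and $\|T\|<\varepsilon\le1/10$. For the pair of Lemma 2.1, one has $P\cap Q=\{0\}$, and $\Psi(P,Q)$ is the unique critical angle with cosine at least $1-\varepsilon$.*

*Proof* We have $\|S\|<1$, so $P\cap Q=\{0\}$. The $\alpha$-axis shows that $\cos\Psi(P,Q)\ge1-\varepsilon$.

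Suppose that (3) holds with $\cos\theta\ge1-\varepsilon$. The $K'$-components of $X,X'$ have norm at most $1/9$. So $X,X'$ are positive multiples of $(1,y),(1,y')$ with $\|y\|,\|y'\|\le1$.

In these coordinates, $X\mapsto\Pi_K(SX)$ is a quotient whose numerator and denominator are $\varepsilon$-Lipschitz in $y$. On the unit ball, the numerator has norm at most $0.15$ and the denominator is at least $0.75$. The quotient is thus a strict contraction. Since it exchanges $y$ and $y'$, both equal its unique fixed point. This determines $\theta$. □

*Proof of Theorem 1.4* On $K=K_1\times\mathbb R_+$, define

$$T(X,\alpha)=\big(S_1X+\alpha\mathbf h,\ h(X)\big),\qquad S=(1-\varepsilon)J+cT,$$

where $c\in\,]0,\varepsilon]$ is rational and $c\|T\|<\varepsilon$. This defines one $C$-pair. Given an initial configuration, start at $x=U(Y_0,0)$, with $Y_0$ from Lemma 5.1. Along the orbit,

$$\alpha_{k+1}=(1-\varepsilon)\alpha_k+c\,h_k,$$

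where $h_k\ge0$ is the $h$-coordinate of the $k$th iterate. While $\alpha$ vanishes, the first component equals $c^kX_k$, with $X_k$ as in (8).

If the machine does not halt, $\alpha$ vanishes forever, and $\cos\theta(x)=c\le\varepsilon$ by Corollary 3.3. If it halts, some $\alpha_k$ is positive. Then $\|x_k\|$ is bounded below by a positive multiple of $(1-\varepsilon)^k$, so $\cos\theta(x)\ge1-\varepsilon$. Lemma 5.2 gives $\theta(x)=\Psi(P,Q)$.

An algorithm distinguishing the two cases would decide halting. □

## 6 Random starting points

One may suspect that Theorem 1.4 concerns only exceptional starting points. If the pair is allowed to vary, it concerns most of them.

**Theorem 6.1** *Let $\varepsilon\in\,]0,1/10]$ be rational. From an initial configuration one can compute a rational $L$-pair with $P\cap Q=\{0\}$ and $\cos\Psi(P,Q)\ge1-\varepsilon$ such that, for $x$ uniformly distributed on the unit sphere, the following holds with probability at least $1-\varepsilon$:*

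(a) *$\theta(x)=\Psi(P,Q)$ if the machine halts;*

(b) *$\cos\theta(x)\le\varepsilon$ if it does not.*

*The dimension depends on the configuration.*

*Proof* Let $X_k,Y_k$ be given by Lemma 5.1 and (8).

*Step 1: A launching vector.* We need $Z$ such that

$$\Pi_{K_1}(Z)=X_0,\qquad\langle Z,\Pi_{K_1}(Y)\rangle<0\quad\text{for all admissible }Y\text{ with }s\le s_0/4. \tag{12}$$

Each block of $\Pi_{K_1}(Y)$ is a nonzero boundary point of $L$ whose last two coordinates have the ratio (7). This ratio is at most $3s_0/8$ when $s\le s_0/4$, and it is at least $s_0/2$ for $Y_0$.

A nonzero outward normal along one boundary ray of $L$ is negative on every other ray. Hence $\langle Y_0-X_0,\Pi_{K_1}(Y)\rangle<0$ on the compact closure of the set of such $Y$ with $a=1$. So $Z=X_0+\tau(Y_0-X_0)$ satisfies (12) for large $\tau$, and $h(Z)=0$.

We now replace $Z$ by a close rational vector, still with $h(Z)=0$, and recompute $X_k,Y_{k+1}$ from $X_0:=\Pi_{K_1}(Z)$. Continuity and the stability assertion in Lemma 5.1 preserve (11), the signs of $h(Y_1),h(Y_2)$, and (12). We may assume that all $Y_k$ with $k\ge1$ are admissible with $s<s_0/4$, because Lemma 4.1 gives $q\le1/4$, so that $2\lambda\le1/8$.

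*Step 2: The pair.* Fix a rational $\mathbf o\in\operatorname{int}K_1^*$, a small rational $\kappa>0$, and a large perfect square $r$. Let $K=K_1\times\mathbb R_+\times\mathbb R_+\times\mathbb R_+^r$, with coordinates $(X,\alpha,p,g)$, and put $\bar g=\langle\mathbf 1,g\rangle/\sqrt r$. Define the self-adjoint operator

$$T\begin{bmatrix}X\\ \alpha\\ p\\ g\end{bmatrix}=\begin{bmatrix}S_1X+\alpha\mathbf h+\kappa pZ-\kappa^2\bar g\,\mathbf o\\ h(X)-\kappa^2\bar g\\ \kappa\langle Z,X\rangle+\kappa^2\bar g\\ \kappa^2\big(p-\alpha-\langle\mathbf o,X\rangle\big)\mathbf 1/\sqrt r\end{bmatrix}.$$

Its norm does not depend on $r$. Take $S=(1-\varepsilon)J+cT$, with $c\in\,]0,\varepsilon]$ rational and $c\|T\|<\varepsilon$. After one step $g$ is a multiple of $\mathbf 1$, so we record only $\bar g$.

*Step 3: Orbits issued from $(0,0,1,\bar g)$ with $0\le\bar g\le1$.* Up to positive factors, the next three iterates are

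$$(X_i,0,0,0)+O(\kappa),\qquad i=0,1,2.$$

For small $\kappa$, all three have $h=\alpha=0$. The last also has $p=\bar g=0$, since $\langle Z,X_1\rangle<0<\langle\mathbf o,X_1\rangle$. The next vector to be projected onto $K_1$ is therefore a point $Y_3+O(\kappa)$ of $\mathbb Y$.

By (12), $p$ and $g$ stay zero as long as $h$ does, and the first component follows (8) up to scale. If the machine does not halt, this lasts forever, and the selected angle has cosine $c$.

If the machine halts, then $\alpha$ becomes positive. We check that $g$ remains zero afterwards. By Proposition 1.2, from the first of the three iterates on, the ratio of consecutive norms is at least $c\|X_1\|/(2\|X_0\|)$. Thus, in every later iterate, $p$ and $\bar g$ are $O(\kappa)$ times the norm of that iterate. On the other hand, $\alpha+\langle\mathbf o,X\rangle$ dominates a fixed positive multiple of $\|(X,\alpha)\|$. For small $\kappa$, the last component of $T$ is therefore always negative.

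It follows that $\alpha_{k+1}\ge(1-\varepsilon)\alpha_k$. By Lemma 5.2, the minimal angle is selected.

*Step 4: Most orbits enter Step 3.* By homogeneity, we may take $x$ standard Gaussian. Then $U^Tx$ is standard Gaussian as well. After the first projection, each coordinate of $g$ is at least the positive part of the corresponding Gaussian coordinate. That positive part has mean $1/\sqrt{2\pi}>1/4$.

By Chebyshev's inequality, there is $R_0$ independent of $r$ such that, for large $r$, with probability at least $1-\varepsilon$,

$$\bar g\ge\sqrt r/4,\qquad\|(X,\alpha,p)\|\le R_0 .$$

For large $r$, the terms $\kappa^2\bar g$ then dominate the first three components of $T$. The next iterate has $X=0$, $\alpha=0$, $p$ of order at least $\sqrt r$, and $\bar g$ bounded. It is a positive multiple of a vector treated in Step 3.

*Step 5: Effectivity.* The parameters are chosen in the order $Z,\kappa,c,r$. The requirements on the first three reduce to finitely many first-order conditions over the reals, including the explicit inequalities on $Y_3$ in the proof of Corollary 3.3. The Tarski–Seidenberg theorem lets one test them and search for rational values. The estimates defining $r$ are explicit. □

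## 7 Undecidability of linear convergence

In Theorem 1.4 both alternatives give linear convergence. When the cones touch, the type of convergence is itself undecidable.

**Theorem 7.1** *Let $C$ be curved and let $\varepsilon\in\,]0,1[$. There is a $C$-pair, with $P\cap Q$ a ray, for which no algorithm distinguishes the rational starting points satisfying*

(a) *$\|x_k-\bar x\|=O(\varepsilon^k)$ for some $\bar x\in P\cap Q$*

*from those satisfying*

(b) $\liminf_{k\to\infty}\sqrt k\,\operatorname{dist}(x_k,P\cap Q)>0$.

*Proof* Let $\mathbf e,\mathbf f_0$ be as in the proof of Lemma 3.1. The length of $\mathbf e$ is irrelevant here, so for $L$ we take $\mathbf e=(1,1,0)$ and $\mathbf f_0=(0,0,1)$.

Let $K=K_1\times C\times\mathbb R_+^2$. Let $J$ be the orthogonal projector onto the span of $(0,\mathbf e,0,0)$ and $(0,\mathbf f_0,1,1)$, and put

$$T(X,Z,z_1,z_2)=\big(S_1X+(z_1-z_2)\mathbf h,\ 0,\ h(X),\ -h(X)\big).$$

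This operator is self-adjoint and $TJ=0$. Apply Lemma 2.1 to $S=J+cT$, with $c\in\,]0,\varepsilon[$ rational and $c\|T\|<1$.

Positive curvature along $\mathbf f_0$ implies that the tangent plane $\operatorname{span}\{\mathbf e,\mathbf f_0\}$ meets $C$ only in $\mathbb R_+\mathbf e$. So $P\cap Q$ is the ray through $\bar x=U(0,\mathbf e,0,0)$.

Start at $U(Y_0,\mathbf e,0,0)$. Up to the first time that $h$ is positive, the iterates are $(c^kX_k,\mathbf e,0,0)$. If the machine does not halt, this gives (a).

In general, write the image of the $k$th iterate under $J$ as $(0,\alpha_k\mathbf e+y_k\mathbf f_0,y_k,y_k)$, and let $h_k\ge0$ be the $h$-coordinate of that iterate. Since $\Pi_C(Z)-Z\in C^*$, the sequence $\alpha_k$ is nondecreasing, so $\alpha_k\ge1$.

The convex function $\psi_k(y)=\frac12\operatorname{dist}(\alpha_k\mathbf e+y\mathbf f_0,C)^2$ has a $1$-Lipschitz derivative vanishing at $0$. By tangency, there is a constant $B_1$ such that

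$$\psi_k(y)\le\tfrac12\operatorname{dist}(\mathbf e+y\mathbf f_0,C)^2\le B_1y^4 .$$

For $y>0$, convexity gives $\psi_k'(y)\le\psi_k(2y)/y$. Hence $\psi'_k(y)\le\min\{y,16B_1y^3\}$. The iteration reads

$$3y_{k+1}=y_k-\psi_k'(y_k)+(y_k+ch_k)_++(y_k-ch_k)_+ .$$

If the machine halts, then $y_k$ becomes positive, and from then on

$$y_{k+1}\ge y_k\big(1-\tfrac13\min\{1,16B_1y_k^2\}\big).$$

So $y_{k+1}^{-2}-y_k^{-2}$ is bounded above, and $\liminf\sqrt k\,y_k>0$. The linear form $y$ vanishes on $K\cap\operatorname{Ker}(I-S)$, which gives (b). Distinguishing (a) from (b) would again decide halting. □
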